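# Multiagent Evaluation Mechanisms via Longest Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Dobson, Procaccia, Talgam-Cohen, and Tucker-Foltz used imitation graphs to characterize when one monotone mechanism can steer several agents toward admissible behavior. We give a simpler proof of their theorem. The score of a feature vector is the most that can be earned by a walk starting there. Monotonicity and the incentive constraints follow from the definition, and the hypothesis is needed only to show that scores are finite. We also give short proofs of their entire complexity classification.

## 1 Introduction

An instructor announces one grading rule to a class of very different students. If Alice can cheat her way to better marks than Bob gets honestly, then the rule must reward Alice's honest work more than Bob's. If Bob can do the same to Alice, no rule will keep both of them honest.

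Kleinberg and Raghavan (2019) introduced a model of such evaluation problems, and Alon et al. (2020) extended it to many agents. The main structural theorem of the latter paper says that cycles of imitation, like that of Alice and Bob, are the only obstruction. Its proof ranks the agents, builds a formula around the ranking, and then checks the formula. This suggests a question:

> *Can the mechanism be defined so that the required inequalities hold automatically?*

### 1.1 Our Results

It can. Section 3.1 proves the characterization (Theorem 3.1 of Alon et al.) at full strength and without any outside result. The proof uses no strongly connected components, topological order, rescaled tie-breaking term, or dummy agent. It also shows that best responses exist, a point the original leaves implicit.

For completeness, we then reprove their classification, shown in Table 1. Here we use linear programming, basic facts about polyhedra, and three standard NP-complete problems. The statements are due to Alon et al.; the contribution lies in the proofs.

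| Problem | Mechanism | Agents | Admissible set | Constant $n$ | General $n$ |
|---|---|---|---|---|---|
| 1 | monotone | all | profile | P | P |
| 2 | monotone | all | actions | P | NP-c |
| 3 | monotone | maximum number | profile | NP-c | NP-c |
| 4 | monotone | maximum number | actions | NP-c | NP-c |
| 5 | linear | all | profile | P | P |
| 6 | linear | all | actions | P | NP-c |
| 7 | linear | maximum number | profile | P | NP-c |
| 8 | linear | maximum number | actions | P | NP-c |

Table 1: The eight problems, with $n$ features. NP-completeness (NP-c) refers to the decision versions.

### 1.2 Related Work

The closest work is the original proof, and we know of no later simplification of it. From it we take the smallest coordinate of $F-G$ as the margin by which $F$ exceeds $G$. Our formula (3) has the shape of their mechanism, with walk values in place of ranks. The forward direction of the theorem is their argument. Their algorithms, and their device of placing agents along a strictly convex curve, also guide Sections 3.2, 3.3 and 4.1.

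A second related line is revealed preference. Once the agents' profiles are fixed, the absence of strict cycles is a form of the condition in Afriat's theorem (1967). That theorem was extended to general budget sets by Forges and Minelli (2009) and by Nishimura, Ok, and Quah (2017). Invoking those results would only relocate the difficulty, and we do not use them. The recent self-contained proof of Afriat's theorem by Dziewulski, Lanier, and Quah (2024) also begins with a ranking, and then chooses utility levels and multipliers recursively.

Defining a potential as a supremum over chains is a classical idea of Rockafellar (1966), brought to mechanism design by Rochet (1987). It requires that no cycle have positive total weight. Our observation is that imitation can be described by moves whose weights are all *nonnegative*, so that this requirement is exactly the absence of strict cycles.

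## 2 The Model

There are $m$ actions, $n$ features, and a set $S$ of $\ell$ agents. For agent $s$, action $j$ *yields* a vector $\alpha^s_j\in\mathbb{R}^n_{\ge0}$, and each feature is positive in at least one of these vectors. Inputs to algorithms are rational. An agent chooses an *effort profile* from
$$\mathcal X=\Big\{x\in\mathbb{R}^m_{\ge0}:\sum_j x_j\le1\Big\}$$
and obtains the feature vector $F^s(x)=\sum_j x_j\alpha^s_j$.

Vector inequalities, weak or strict, are meant in every coordinate. We write $\mu(z)=\min_i z_i$, and note that $\mu(z)+\mu(z')\le\mu(z+z')$. Unit vectors, indicator vectors and the all-ones vector are denoted by $e_i$, $\mathbf 1_C$ and $\mathbf 1$.

A *mechanism* is a function $M:\mathbb{R}^n_{\ge0}\to\mathbb{R}_{\ge0}$. It is *monotone* if

1. $F\ge G$ implies $M(F)\ge M(G)$, and
2. $F>G$ implies $M(F)>M(G)$.

Alon et al. phrase the second condition as saying that, at each point, raising some subset of the features strictly raises the score. Given the first condition, that subset may be enlarged to all features, so the definitions agree. A mechanism is *linear* if $M(F)=\beta\cdot F$ for a nonzero $\beta\ge0$.

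A set $\mathcal A\subseteq\mathcal X$ of profiles is *admissible*. In the *admissible profile* variant it is a single point. In the *admissible actions* variant it consists of the profiles supported on a given set $A$ of actions. Ties favor the evaluator, so $M$ *incentivizes* $s$ if some admissible profile maximizes $M(F^s(x))$ over $x\in\mathcal X$.

### 2.1 An Example

**Example 2.1** (Alon et al.). Studying yields $(4,1)$ for one student and $(1,4)$ for another. Cheating yields $(0,9)$ and $(9,0)$, respectively. By cheating half the time, they obtain $(2,5)$ and $(5,2)$. A monotone mechanism under which both only study would satisfy
$$M(4,1)\ge M(2,5)>M(1,4)\ge M(5,2)>M(4,1),$$
which is impossible.

Picture a token traveling around these four points and earning a unit at each strict descent. It can earn without bound. We will show that when earnings are bounded, they themselves form a mechanism.

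## 3 Monotone Mechanisms

We first prove the characterization and then apply it to Problems 1–4.

### 3.1 Imitation Graphs

Given an assignment $x^*:S\to\mathcal A$, write $y_s=F^s(x^*(s))$. Its *imitation graph* has vertex set $S$, and has an edge $(s,t)$ if $F^s(x)\ge y_t$ for some $x\in\mathcal X\setminus\mathcal A$. The edge is *strict* if some such $x$ gives $F^s(x)>y_t$. A cycle, possibly a loop, is *strict* if it contains a strict edge.

**Theorem 3.1.** *Some monotone mechanism incentivizes every agent if and only if some assignment $x^*:S\to\mathcal A$ has no strict cycle in its imitation graph.*

*Proof.* For the forward direction, let $x^*(s)$ be an admissible best response to the mechanism $M$. An edge $(s,t)$ witnessed by $x$ gives $M(y_s)\ge M(F^s(x))\ge M(y_t)$, and a strict witness makes the last inequality strict. Hence no cycle is strict.

For the backward direction, let a token move in $\mathbb{R}^n_{\ge0}$ in two ways:

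- It may *slide* from $F$ to any $G\le F$, earning $\mu(F-G)$.
- It may *jump for agent $s$* from $y_s$ to any $F^s(x)$ with $x\in\mathcal X\setminus\mathcal A$, earning nothing.

**Let $M(F)$ be the supremum of the total earnings over all finite walks starting at $F$.** Putting one move in front of a walk shows that
$$M(F)\ge\mu(F-G)+M(G)\qquad\text{for } F\ge G,\tag{1}$$
$$M(y_s)\ge M(F^s(x))\qquad\text{for } x\in\mathcal X\setminus\mathcal A.\tag{2}$$
Provided $M$ is finite, (1) gives both monotonicity conditions, and (2) says that no inadmissible profile beats $x^*(s)$.

*Finiteness.* Merging consecutive slides never lowers the earnings. If a jump for $s$ is followed by a slide, possibly trivial, and then by a jump for $t$, then $(s,t)$ is an edge. This edge is strict if the slide earns anything. So the moves from one jump for $s$ until just before a later jump for $s$ trace a closed walk in the imitation graph. Every edge of a closed walk lies on a cycle, so these moves earn nothing. They begin and end at $y_s$, and can be cut out. Thus at most $\ell$ jumps are needed, and $M(F)\le\mu(F)+\ell a$, where $a$ is the largest entry of any $\alpha^s_j$.

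*Best responses.* Splitting a walk at its first jump, if there is one, gives
$$M(F)=\max\Big(\{\mu(F)\}\cup\{\mu(F-y_t)+M(y_t): t\in S,\ y_t\le F\}\Big).\tag{3}$$
So $x\mapsto M(F^s(x))$ is the upper envelope of finitely many continuous functions, each defined on a compact subset of $\mathcal X$. It therefore has a maximizer. If that maximizer is inadmissible, then by (2) the profile $x^*(s)$ is a maximizer too. □

The same proof works verbatim if $x$ ranges over all of $\mathcal X$ in the definitions of edges and jumps. We call the resulting graph the *full* imitation graph, and use this version of the theorem from now on.

### 3.2 Incentivizing All Agents

The construction is efficient, which settles Problem 1, where there is only one assignment.

**Corollary 3.2.** *Given $x^*$, one can test in polynomial time whether its full imitation graph has a strict cycle. If it has none, the mechanism $M$ can be evaluated in polynomial time.*

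*Proof.* The weight $w(s,t)=\max_{x\in\mathcal X}\mu(F^s(x)-y_t)$ is the value of a linear program. The pair $(s,t)$ is an edge exactly when $w(s,t)\ge0$, and is strict exactly when $w(s,t)>0$. Strict cycles can then be found by graph search.

Suppose there are none, so all cycles have weight zero. Add a sink, with an edge of weight $\max_{x\in\mathcal X}\mu(F^s(x))$ from each $s$. We may assume that a token at $y_s$ begins with a jump for $s$, since choosing $x=x^*(s)$ leaves it in place. Each edge weight is the best earning between two successive jumps, or after the last jump. Hence $M(y_s)$ is the largest weight of a path from $s$ to the sink, which Bellman–Ford computes. Now apply (3). □

For Problem 2 we must also find the assignment.

**Theorem 3.3.** *Problem 2 is solvable in polynomial time for constant $n$, and is NP-complete in general.*

*Proof.* Let $P_t=F^t(\mathcal A)$ and $D_s=F^s(\mathcal X)-\mathbb{R}^n_{\ge0}$. Then $(s,t)$ is an edge exactly when $y_t\in D_s$, and is strict exactly when $y_t\in\operatorname{int}D_s$.

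*Candidate points.* These polyhedra are given by generating points and rays. Each is therefore a finite intersection of halfspaces of polynomial bit length (Schrijver 1986, Theorem 10.2). For constant $n$, the halfspaces can be listed in polynomial time by a convex hull computation.

Call a point a *corner* if it is the unique common point of $n$ of the bounding hyperplanes. Call it a *candidate* if it is an average of at most $n+1$ corners. For $y\in P_t$, consider the points that have the same position as $y$ (below, on, or above) relative to every hyperplane. They form the relative interior of a polytope whose vertices are corners. The average of a maximal affinely independent set of these vertices is a candidate in that relative interior. So each $y_t$ can be replaced by a candidate in $P_t$ without changing the graph, and a corresponding $x^*(t)$ can be found by linear programming.

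Candidates have polynomial bit length, so Corollary 3.2 gives membership in NP. For constant $n$ they can be listed in polynomial time.

*Algorithm.* Say that $r:S\to\{1,\dots,\ell\}$ *supports* $t$ if some candidate $y\in P_t$ satisfies, for every $s$,
$$y\in D_s\Rightarrow r(s)\ge r(t),\qquad y\in\operatorname{int}D_s\Rightarrow r(s)>r(t).$$
Start with $r\equiv\ell$. While some $t$ is unsupported, lower $r(t)$ by one, and reject if it reaches zero. There are at most $\ell^2$ rounds. If all agents end up supported, their witnesses give a graph with no strict cycle.

Conversely, suppose some mechanism works. Numbering the distinct best-response payoffs in increasing order gives an $r^*$ that supports every agent. If $r\ge r^*$ and $r(t)=r^*(t)$, the witness for $t$ under $r^*$ also works under $r$. Thus $r\ge r^*$ throughout, and the algorithm does not reject.

*Hardness.* We reduce from Vertex Cover (Garey and Johnson 1979), with graph $(V,E)$ and bound $1\le k\le|V|$. The features are $\{0\}\cup V$. There is an admissible action for each vertex, and one inadmissible action. The agents are as follows.

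- For one agent, the *chooser*, action $v$ yields $ke_v$ and the inadmissible action yields $e_0$.
- For each edge $uv$ there is an agent whose admissible actions all yield $e_0$. Its inadmissible action yields the vector $b_{uv}$, equal to $1$ in coordinates $0,u,v$ and to $k+1$ elsewhere.

Suppose $M$ incentivizes everyone, and let $y$ be the feature vector of the chooser's admissible best response. Its coordinate $0$ vanishes and its coordinates sum to at most $k$. Since $M(y)\ge M(e_0)\ge M(b_{uv})$, we cannot have $b_{uv}>y$. So coordinate $u$ or $v$ of $y$ is at least $1$. The coordinates that are at least $1$ thus form a cover of size at most $k$.

Conversely, take a cover $C$ of size exactly $k$. Assign the feature vector $\mathbf 1_C$ to the chooser and $e_0$ to the others. Nobody can exceed $1$ in feature $0$. Agent $uv$ cannot exceed $1$ in feature $u$ or $v$, one of which is in $C$. The chooser cannot exceed a total of $k$ on $V$. So there are no strict edges, and Theorem 3.1 applies. □

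### 3.3 Incentivizing a Maximum Number of Agents

One reduction from Independent Set (Garey and Johnson 1979) will serve all four maximization problems. Take a graph on $\{1,\dots,N\}$ without isolated vertices, and vectors $0\le p_v<q_v$ to be chosen below. The agents are the vertices, and the actions are $0,1,\dots,N$.

For agent $v$, action $0$ yields $p_v$. An action $u\ge1$ yields $q_u$ if $u$ is adjacent to $v$, and zero otherwise. Only action $0$ is admissible; in the profile variant, all effort must go to it.

If a monotone $M$ incentivized two adjacent agents $u$ and $v$, we would have
$$M(p_u)\ge M(q_v)>M(p_v)\ge M(q_u)>M(p_u).$$
So the incentivized agents always form an independent set. It remains to choose the vectors so that every independent set can be incentivized.

**Theorem 3.4.** *Problems 3 and 4 are NP-complete, even with two features.*

*Proof.* For membership in NP, guess a set of agents and a candidate point for each, as in the previous proof.

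For hardness, take $p_v=(v,N^2-v^2)$ and $q_v=p_v+\mathbf 1/(2N+1)$. With $\gamma_v=(2v,1)$ we have
$$\gamma_v\cdot p_u=\gamma_v\cdot p_v-(u-v)^2,\qquad \gamma_v\cdot q_u\le\gamma_v\cdot p_u+1.$$
Of all the yields, only $q_v$ has a larger inner product with $\gamma_v$ than $p_v$ has. So when every agent is assigned action $0$, only neighbors of $v$ can have a strict edge to $v$. An independent set therefore spans no strict edge, and Theorem 3.1 applies to it. □

## 4 Linear Mechanisms

Under a linear mechanism $\beta$, the best payoff available to $s$ is $\max_j\beta\cdot\alpha^s_j>0$. This is all we need for Problems 5–8.

### 4.1 Algorithmic Results

**Theorem 4.1.** *Problem 5 is solvable in polynomial time. Problems 6–8 are in NP, and are solvable in polynomial time for constant $n$.*

*Proof.* Let $Y_s$ be the singleton $F^s(\mathcal A)$ in the profile variant, and $\{\alpha^s_j:j\in A\}$ in the actions variant. After normalization, $\beta$ incentivizes $s$ exactly when, for some $p\in Y_s$, it lies in
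$$L(s,p)=\{\beta\ge0:\ \beta\cdot\mathbf 1=1,\ \ \beta\cdot p\ge\beta\cdot\alpha^s_j\text{ for all }j\}.$$
In Problem 5 there is no choice of $p$, so one linear program suffices.

In general, given $\beta$, choose one such polytope containing it for each incentivized agent. Any vertex of their intersection incentivizes all these agents. A vertex is determined by $\beta\cdot\mathbf 1=1$ and $n-1$ of the polynomially many equations $\beta_i=0$ and $\beta\cdot p=\beta\cdot\alpha^s_j$. It thus has polynomial bit length, and for constant $n$ we can try all possibilities. □

### 4.2 Hardness Results

**Theorem 4.2.** *Problems 6–8 are NP-hard.*

*Proof.* For Problems 7 and 8, use the reduction of Section 3.3 with $p_v=e_v$ and $q_v=e_v+\mathbf 1/N$. Given a nonempty independent set $I$, let $\beta=\mathbf 1_I$. An agent in $I$ earns $1$ from action $0$ and at most $|I|/N\le1$ from any other action, so it is incentivized.

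For Problem 6, we reduce from Positive One-in-Three SAT (Schaefer 1978). Given a nonempty family of triples in $\{1,\dots,n\}$, this NP-complete problem asks for a set $T$ that meets each triple exactly once. Create one agent per triple $c$. Its three admissible actions yield $e_i$ for $i\in c$, and its two inadmissible actions yield $\mathbf 1_c$ and $\mathbf 1/n$. It is incentivized exactly when
$$\max_{i\in c}\beta_i\ge\sum_{i\in c}\beta_i\qquad\text{and}\qquad\max_{i\in c}\beta_i\ge\frac1n\sum_{i=1}^n\beta_i.$$
These inequalities force the support of a nonzero $\beta\ge0$ to meet $c$ exactly once. Conversely, if $T$ is a solution, then $\beta=\mathbf 1_T$ satisfies them for every triple. □

## 5 Discussion

Inequalities (1) and (2) list what the evaluator wants, and $M$ is their least nonnegative solution: summing them along a walk shows that any other solution is at least as large. This is why the agents need not be ranked in advance.

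Like the original mechanism, $M$ may be discontinuous, which the model permits. The proof of Theorem 3.1 uses neither the linearity of effort conversion nor the form of $\mathcal A$. With $a$ taken to be any bound on attainable features, it applies to every compact set of profiles, every admissible subset, and all continuous nonnegative feature maps.
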